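# Bias Extrapolation: A Tight Bound for Learning Decision Trees from Multiple Biased Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a decision tree with $S$ leaves on $n$ variables from random examples takes time $n^{O(\log S)}$, and the order of this exponent has not improved since 1989. Arpe and Mossel (2008) showed that juntas become easy when examples come from several product distributions with different biases, and asked whether the same holds for decision trees and DNF formulas. In this work, we determine the complexity of decision trees in their model, up to a constant in the exponent, among statistical query algorithms. First, we propose **B**ias **E**xtrapolation (BE), which learns every tree with $S\ge\log n$ leaves in time $n^{O(\log S/\log\log n)}$ from polylogarithmically many separated biases. The biases are arbitrary, and the learner makes no membership queries. Next, we prove that statistical query algorithms, which include ours, need $n^{\Omega(\log S/\log\log n)}$ resources even when they choose the biases themselves. For such algorithms, polynomial time is therefore possible exactly when $S$ is polylogarithmic in $n$. Finally, we show that any polynomial-time learner for polynomial-size trees or DNF formulas in this model would learn juntas of size $\Theta(\log n/\log\log n)$ under the uniform distribution in polynomial time.

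## 1 Introduction

Decision trees are among the simplest concept classes for which efficient learning from random examples remains open. Ehrenfeucht and Haussler (1989) learn trees with $S$ leaves in time $n^{O(\log S)}$. Under the uniform distribution, statistical query (SQ) algorithms cannot do better, because such a tree can compute a parity of $\log_2 S$ variables (Blum et al., 1994).

This obstruction is tied to one distribution, since a biased distribution exposes the variables of a parity. Arpe and Mossel (2008) therefore let the learner draw examples from several *environments*. The target is the same in all of them, and in environment $e$ every bit equals 1 independently with probability $p_e$. They showed that $k$ environments with $\gamma$-separated biases suffice to learn $k$-juntas in time $\mathrm{poly}(n,2^k,\gamma^{-k})$, and they left the following question open:

> *Can decision trees or DNF formulas be learned efficiently from multiple biased distributions?*

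A tree may depend on $S-1$ variables, so their algorithm takes time exponential in $S$. To our knowledge, $n^{O(\log S)}$ has remained the best bound for general trees in this model.

| Access | Result | Complexity | Reference |
|---|---|---|---|
| One distribution | Algorithm | $n^{O(\log S)}$ | Ehrenfeucht and Haussler (1989) |
| Uniform distribution | SQ lower bound | $n^{\Omega(\log S)}$ | Blum et al. (1994) |
| Given biases | Algorithm | $n^{O(\log S/\log\log n)}$ | Thm. 3 |
| Chosen biases | SQ lower bound | $n^{\Omega(\log S/\log\log n)}$ | Thm. 4 |

*Table 1: Earlier bounds and our contributions.*

We show that multiple environments save a factor of $\log\log n$ in the exponent, and that SQ algorithms can save no more (Table 1). The algorithm has three parts. **BE-Mean** combines averages across environments to compute averages at a very small bias, where no data are available. A typical path in the tree contains only $O(\log S/\log\log n)$ ones at that bias, and **BE-Query** uses this to evaluate the target with very small error. **BE-Learn** then computes second moments of the target's derivatives at small biases and carries them back to the bias of interest, where they locate the large Fourier coefficients.

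## 2 Related Work

**Learning Decision Trees.** Polynomial time is achievable with membership queries (Kushilevitz and Mansour, 1993) and with examples from a random walk (Bshouty et al., 2005). Both models reveal labels of correlated inputs. With independent uniform examples, even $k$-juntas take time about $n^{0.6k}$ with the best known method (Valiant, 2015).

**Biased and Smoothed Distributions.** Trees are efficiently learnable when the learner chooses a separate bias for each coordinate (Bshouty and Feldman, 2002), or when each coordinate's bias is perturbed independently (Kalai et al., 2009). Chandrasekaran and Klivans (2025) study smoothed junta learning under Markov random fields. In the model of Arpe and Mossel, all coordinates share one bias, so a change of environment singles out no coordinate.

**Techniques.** Arpe and Mossel already treat the mean of the target as a polynomial in the bias. Extrapolation through bounds on a complex disc is familiar from population recovery (Moitra and Saks, 2013; De et al., 2020). Our Lemma 7 adapts the hybrid argument of O'Donnell et al. (2005), and splitting on influential variables is analyzed by Blanc et al. (2020). Our planting step is a density increment of the kind used by Alweiss et al. (2021). BE-Query is an approximate form of the classical evaluation of a function through its certificates (Blum and Impagliazzo, 1987). The last stage is the bounded sieve of Bshouty and Feldman (2002) and Bshouty et al. (2005). The lower bound uses the fair-coin procedure of Hoeffding and Simons (1970).

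## 3 Problem Setup

**Notation.** Let $\mu_z$ be the distribution on $\{0,1\}^n$ with independent coordinates of mean $z$, and let $\mathbb E_z$ denote its expectation. Trees have labels in $\{0,1\}$ and repeat no variable on a path. A leaf $\ell$ whose path has $a$ ones and $b$ zeros has mass $\mu_z(\ell)=z^a(1-z)^b$.

A *restriction* $\rho$ fixes some variables and leaves the others *free*. The restricted function $f_\rho$ is computed by the tree that skips the fixed variables, which has no more leaves than the original.

Write $\partial_i g=g|_{x_i=1}-g|_{x_i=0}$ and $\partial_T=\prod_{i\in T}\partial_i$. The Fourier coefficients of $g$ under $\mu_z$ satisfy

$$\hat g(T)=(z(1-z))^{|T|/2}\,\mathbb E_z[\partial_Tg],\qquad \sum_{U\supseteq T}\hat g(U)^2=(z(1-z))^{|T|}\,\mathbb E_z[(\partial_Tg)^2].\tag{1}$$

Let $g^{\le d}$ be the part of $g$ of degree at most $d$. If $x^{(i)}$ is $x$ with coordinate $i$ resampled, then

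$$\mathrm{Inf}_i(g)=\sum_{T\ni i}\hat g(T)^2=\tfrac12\,\mathbb E_z\big(g(x)-g(x^{(i)})\big)^2.$$

### 3.1 Learning from Multiple Environments

The learner knows $S$ and biases $p_1,\dots,p_E$. For each $e$, it can draw independent examples $(x,f(x))$ with $x\sim\mu_{p_e}$. Its error is measured under $\mu_q$ for a given $q\in[1/4,3/4]$, which need not be a training bias. We count arithmetic operations.

Fix $\alpha\in(0,1/2]$. Throughout, $n$ is sufficiently large and constants depend only on $\alpha$.

**Assumption 1.** The target $f$ is computed by a tree with at most $S$ leaves, where $\ln n\le S\le n^{\ln n}$.

**Assumption 2.** There are $E\ge(\ln S)(\ln n)^\alpha$ environments. Their biases lie in $[1/4,3/4]$ and differ pairwise by at least $(\ln n)^{-10}$.

We aim for error $1/S$. For error $\varepsilon$, or for smaller trees, replace $S$ by $\max\{S,1/\varepsilon,\ln n\}$.

**Statistical Queries.** A query of tolerance $\tau$ names a bias $p$ and a function $\psi$ with values in $[-1,1]$. It receives $\mathbb E_p\psi(x,f(x))$ up to an adversarial error $\tau$ (Kearns, 1998).

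### 3.2 Parameters

We use

$$K=\ln S,\quad L=(\ln n)^{\alpha/32},\quad s=\Big\lceil\frac{4K}{\ln L}\Big\rceil,\quad \Lambda=KL^3,\quad \xi=e^{-2\Lambda},\quad \eta=\frac1{4L^5}.$$

Assumption 1 gives

$$K=L^{O(1)},\qquad L\le S,\qquad s\ln L=O(K),\qquad s=O(\log S/\log\log n).\tag{2}$$

Every restriction that we use fixes at most $N=L^{O(1)}$ variables.

## 4 Bias Extrapolation

In this section, we introduce BE-Mean (4.1), BE-Query (4.2) and BE-Learn (4.3). To *extrapolate* means to apply the explicit linear formula (4) of Appendix A.1.

### 4.1 BE-Mean

The goal is to estimate $\mathbb E_zf_\rho$ for $z\in[\eta,1/L]$. The bias $z$ is unobserved, and $\rho$ may fix too many variables for rejection sampling.

Let $J$ be the set fixed by $\rho$. Let $F(t,w)$ be the multilinear extension of $f$ at the point whose coordinates are $(1-t)w+t\rho_i$ for $i\in J$ and $w$ elsewhere. Then $F(1,z)=\mathbb E_zf_\rho$.

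> **Algorithm 1: BE-Mean**$(\rho,z)$
>
> **I.** Set $m_1=\lceil KL^{24}\rceil$, $m_2=\lceil KL^{31}\rceil$ and $t_j=j/(m_1N)$. For $1\le j\le m_1$ and $1\le e\le m_2$, estimate $F(t_j,p_e)$ to within $\exp(-KL^{32})$.
>
> **II.** For each $j$, extrapolate $F(t_j,\cdot)$ from $p_1,\dots,p_{m_2}$ to $z$.
>
> **III.** Extrapolate $F(\cdot,z)$ from $t_1,\dots,t_{m_1}$ to $1$.

**I. Estimate Weighted Means across Environments.** For $0\le t\le1/N$,

$$F(t,p_e)=\mathbb E_{p_e}\Big[f(x)\prod_{i\in J}\Big(1-t+t\,\frac{\mathbf 1[x_i=\rho_i]}{\Pr_{p_e}[x_i=\rho_i]}\Big)\Big].$$

The product lies in $[0,e^3]$, so a sample mean suffices. This is the only step that uses data, and each call uses fresh examples.

**II–III. Extrapolate.** Both steps need $F$ to be bounded on a complex disc. For Step III, the bound is the *load*

$$W(\rho)=\sum_{\text{leaves }\ell}(1+\eta^2)^{r_\ell}(1-\eta)^{v_\ell},\tag{3}$$

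where $\rho$ fixes $r_\ell$ variables on the path to $\ell$ and contradicts $v_\ell$ of them. Fixing an adaptively chosen variable to a random bit of bias in $[\eta,1/2]$ does not increase the expected load. This is what will allow long restrictions.

**Theorem 1 (BE-Mean).** *Suppose Assumptions 1 and 2 hold, $z\in[\eta,1/L]$, $|J|\le N$ and $W(\rho)\le e^{2\Lambda}$. With probability at least $1-e^{-n}$, BE-Mean returns $\mathbb E_zf_\rho$ to within $\xi$. Its running time is $\mathrm{poly}(n)\,S^{O((\ln n)^\alpha)}$.*

### 4.2 BE-Query

Fix $p\in[1/(2L),1/L]$. We want to compute $f(x)$ for an unlabeled $x\sim\mu_p$, with error probability $O(e^{-\Lambda})$. A direct low-degree approximation at this accuracy would need degree larger than $\log S$. We instead read the coordinates of $x$ adaptively until the label is nearly determined.

A *witness* for a label $c$ is a further restriction $\sigma$ with $\Pr_p[f_{\rho\sigma}=c]\ge2/3$. To find one, set

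$$j^*=\lceil4\log_2L\rceil,\quad z_j=2^{j-j^*}p,\quad \beta=e^{-17s},\quad d=800s,\quad \kappa=\frac{\eta^2}{2\cdot10^5s^2},\quad R=\Big\lceil\frac{400s}{\eta\kappa}\Big\rceil.$$

Then $\eta\le z_0\le p/L^4$ and $z_{j^*}=p$. To *plant* a set means to fix its variables to 1. All means below are estimated by BE-Mean.

> **Algorithm 2: Witness**$(\rho,c,p)$
>
> Let $g=\mathbf 1[f_\rho=c]$, and let $\sigma$ be empty.
>
> **I.** While planting some set of $s$ free variables multiplies the estimate of $\mathbb E_pg_\sigma$ by at least $S^2$, plant it. Do this at most $\lceil L^3\rceil$ times.
>
> **II.** Plant the set of fewer than $s$ free variables that maximizes the resulting estimate of $\mathbb E_{z_0}g_\sigma$.
>
> **III.** For $j=0,\dots,j^*$, repeat the following at most $R$ times. If the estimate of $\mathbb E_{z_j}g_\sigma$ is at least $0.7$, stage $j$ succeeds and ends. Otherwise, take the free variable with the largest estimated $\mathrm{Inf}_i(g_\sigma^{\le d})$ under $\mu_{z_j}$, and fix it to a fresh Bernoulli$(z_j)$ bit.
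>
> **IV.** Return $\sigma$ if every stage succeeds, and fail otherwise.

To estimate influences, we compute each coefficient of degree at most $d$ from at most $2^d$ restricted means using (1). We discard estimates of magnitude at most $2^{d+1}\xi$ and sum the squares of the relevant remaining ones.

**Intuition for Algorithm 2.** A label can be rare because its leaves contain many ones, or because they contain long runs of zeros. Steps I and II remove the first cause. Lowering the bias to $z_0$ removes the second. Step III returns to bias $p$ while keeping the label common enough for degree $O(s)$ to identify useful variables.

> **Algorithm 3: BE-Query**$(x,p)$
>
> Start with $\rho$ empty. Repeat for at most $G=\lceil24\Lambda L\rceil$ rounds:
>
> **I.** If the estimate of $\Pr_p[f_\rho\ne c]$ is at most $2e^{-\Lambda}$ for some $c$, return $c$.
>
> **II.** For each $c\in\{0,1\}$, run Witness until it returns some $\sigma_c$, allowing $\lceil2\Lambda(2/\beta)^{j^*+1}\rceil$ attempts.
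>
> **III.** Extend $\rho$ by the values that $x$ takes on all variables fixed by $\sigma_0$ or $\sigma_1$.
>
> If either limit is exhausted, return 0.

**Theorem 2 (BE-Query).** *Under Assumptions 1 and 2, for every $p\in[1/(2L),1/L]$, BE-Query runs in time $n^{O(s)}$. Its output differs from $f(x)$ with probability at most $10e^{-\Lambda}$, over $x\sim\mu_p$, the examples and its own coins.*

### 4.3 BE-Learn

The quantity $w(T)=\sum_{U\supseteq T}\hat f(U)^2$, taken under $\mu_q$, shows whether $T$ may extend to a large coefficient. It involves the labels of correlated inputs, which BE-Query supplies at small biases.

> **Algorithm 4: BE-Learn**$(q)$
>
> **I.** To estimate $\mathbb E_q[(\partial_Tf)^r]$ for $r\in\{1,2\}$, take $\lceil KL^2\rceil$ equally spaced biases spanning $[1/(2L),1/L]$. At each bias, average over $\lceil ne^\Lambda\rceil$ random inputs, evaluating $f$ by BE-Query. Extrapolate to $q$.
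>
> **II.** Keep $\emptyset$. For each size up to $k_0=\lceil12K\rceil$, consider all one-variable extensions $T$ of the kept sets. Keep $T$ if its estimate of $w(T)$, obtained from Step I and (1), is at least $\frac34S^{-12}$.
>
> **III.** Estimate the coefficients of the kept sets. Return the resulting polynomial, thresholded at $1/2$.

**Theorem 3 (BE-Learn).** *Under Assumptions 1 and 2, for every $q\in[1/4,3/4]$, BE-Learn runs in time*

$$n^{O(\log S/\log\log n)}$$

*and, with probability at least $1-e^{-n/2}$, returns a hypothesis with error at most $1/S$ under $\mu_q$. It can also be run, with success probability $0.9$, using statistical queries whose number and inverse tolerance obey the same bound.*

In particular, polylogarithmic-size trees are learnable in polynomial time, and polynomial-size trees in time $n^{O(\log n/\log\log n)}$.

## 5 A Matching Lower Bound

A tree of polylogarithmic size can extract an almost perfectly fair bit at all biases in a wide range simultaneously. Composing $k$ such trees multiplies their sizes, which accounts for the factor $\log\log n$.

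**Theorem 4 (Lower Bound).** *Let $(\ln n)^{11}\le S\le n^{\ln n}$, $D=\lceil(\ln n)^5\rceil$ and*

$$k=\Big\lfloor\frac{\ln S}{2\ln D}\Big\rfloor=\Theta\Big(\frac{\log S}{\log\log n}\Big).$$

*Suppose a learner may adaptively use any biases in $[1/\ln n,\,1-1/\ln n]$, and learns every tree with $S$ leaves to error $\varepsilon\le1/4$ under $\mu_q$ with probability $2/3$.*

*(a) If it uses only $Q\ge1$ statistical queries of tolerance $\tau$, then $Q/\tau^2\ge n^{k/3}$.*

*(b) If it uses examples and runs in time $t\le n^k$, then $k$-juntas on $\lfloor n/D\rfloor$ variables can be learned from uniform examples in expected time $t\cdot\mathrm{poly}(n)$. The resulting randomized hypothesis has error $\varepsilon+o(1)$ with probability $2/3-o(1)$.*

*Both statements also hold for learners of DNF formulas with $S$ terms.*

## 6 Conclusion

The statistical query complexity of learning decision trees from multiple biased distributions is $n^{\Theta(\log S/\log\log n)}$, and the upper bound is also achieved in running time. The question of Arpe and Mossel has a negative answer for SQ algorithms, for both trees and DNF formulas. For unrestricted algorithms, the negative answer is conditional on the hardness of uniform-distribution junta learning. Our upper bound does not cover general DNF formulas, and we do not claim that the number of environments is optimal.

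## Appendix A. Proof

### A.1 Proof of Theorem 1

Let $\mathbb D_r=\{\zeta\in\mathbb C:|\zeta-1/2|\le r\}$.

**Lemma 5 (Extrapolation).** *Let $r\in[1/2,1]$, and let $H$ be a polynomial with $|H|\le B$ on $\mathbb D_r$. Let $w_1,\dots,w_m\in\mathbb D_r$ be real, pairwise at distance at least $\gamma\in(0,1]$, and at distance at least $\delta_1$ from the boundary. Let $w\in\mathbb D_r$ be real and at distance at least $\delta_2$ from the boundary. There are explicit coefficients $\lambda_j$, independent of $H$, such that*

$$\Big|H(w)-\sum_j\lambda_jH(w_j)\Big|\le\frac B{\delta_2}e^{-\delta_1\delta_2m/8},\qquad\sum_j|\lambda_j|\le(4/\gamma)^m.$$

*Proof.* Map $\mathbb D_r$ affinely to the unit disc, which does not decrease distances. In these coordinates, put $A(\zeta)=\prod_j(1-w_j\zeta)$, $\omega(\zeta)=\prod_j(\zeta-w_j)$ and

$$\lambda_j=\frac{A(w_j)}{A(w)}\prod_{i\ne j}\frac{w-w_i}{w_j-w_i}.\tag{4}$$

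Hermite's remainder formula for the Lagrange interpolant of $HA$ gives

$$H(w)-\sum_j\lambda_jH(w_j)=\frac{\omega(w)}{A(w)}\cdot\frac1{2\pi i}\oint_{|\zeta|=1}\frac{H(\zeta)A(\zeta)}{\omega(\zeta)(\zeta-w)}\,d\zeta.$$

On the circle, $|A|=|\omega|$ and $|\zeta-w|\ge\delta_2$. Moreover,

$$\Big(\frac{w-w_j}{1-ww_j}\Big)^2=1-\frac{(1-w^2)(1-w_j^2)}{(1-ww_j)^2}\le1-\frac{\delta_1\delta_2}4.$$

This proves the first bound. The second follows from

$$|\lambda_j|=\frac{1-w_j^2}{1-ww_j}\prod_{i\ne j}\Big|\frac{w-w_i}{1-ww_i}\Big|\,\frac{1-w_iw_j}{|w_j-w_i|}\le2\Big(\frac2\gamma\Big)^{m-1}.\qquad\square$$

*Proof of Theorem 1.* Hoeffding's inequality gives the accuracy required in Step I, within the stated time and failure probability. The function $F$ is a sum, over the leaves labeled 1, of products of literals.

Fix $t\in[0,1]$ and let $w\in\mathbb D_{1/2}$. By convexity every coordinate lies in $\mathbb D_{1/2}$, so every literal has modulus at most 1. Hence $|F(t,w)|\le S$. By Lemma 5 with $\delta_1=1/4$ and $\delta_2=\eta$, the error after Step II is at most

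$$\frac S\eta e^{-KL^{26}/128}+e^{O(KL^{31}\ln L)}e^{-KL^{32}}\le e^{-2KL^{25}}.$$

Now fix $w=z$ and let $t\in\mathbb D_{1/2+\eta^2}$, so that $|t|,|1-t|\le1+\eta^2$. Consider a literal whose mean under $\mu_z$ is $\theta\in\{z,1-z\}$.

- If it is free, its value is $\theta\le1$.
- If $\rho$ satisfies it, its value is $\theta+t(1-\theta)$, of modulus at most $1+\eta^2$.
- If $\rho$ contradicts it, its value is $\theta(1-t)$, of modulus at most $(1-\eta)(1+\eta^2)$.

Thus $|F(t,z)|\le W(\rho)\le e^{2\Lambda}$. Apply Lemma 5 with $\delta_1=\delta_2=\eta^2$ and $\gamma=1/(m_1N)=L^{-O(1)}$. The final error is at most

$$e^{2\Lambda}\eta^{-2}e^{-KL^4/2048}+e^{O(KL^{24}\ln L)}e^{-2KL^{25}}\le\xi.\qquad\square$$

### A.2 Proof of Theorem 2

We first analyze the algorithms with an *accurate oracle*. It returns every requested mean to within $\xi$, and its answers do not depend on unread random bits. We remove this assumption at the end.

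For a tree, let $a(x)$ and $b(x)$ count the ones and zeros on the path of $x$, and put $h=a+b$.

**Lemma 6.** *Let $g$ be a tree with at most $S$ leaves, $z\le1/L$ and $M=\mathbb E_zg>0$. Let $\nu$ be $\mu_z$ conditioned on $g=1$, and put $\Delta=s+\ln(1/M)$. Then*

$$\mathbb E_\nu a\le\Delta,\qquad\mathbb E_\nu[zb]\le4\Delta,\qquad\mathbb E_\nu h\le5\Delta/z,\qquad\mathbb E_zh\le5s/z.$$

*If $M\ge2/3$, then $\mathbb E_{2z}g\ge\beta$.*

*Proof.* Under $\nu$ the leaf has entropy at most $K$. Therefore

$$\ln(1/z)\,\mathbb E_\nu a\le\mathbb E_\nu\ln\frac1{\mu_z(\ell)}\le K+\ln\frac1M,$$

which gives the first bound. Since $(1-z/2)/(1-z)\ge e^{z/2}$, Jensen's inequality gives

$$1\ge\mathbb E_{z/2}g\ge M\,\mathbb E_\nu\big[2^{-a}e^{zb/2}\big]\ge M\exp\big(\mathbb E_\nu[zb/2-a]\big).$$

This yields the second bound, and the third follows from $zh\le a+zb$. For the fourth, label all leaves 1.

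If $M\ge2/3$, then $\Delta\le2s$. Since $(1-2z)/(1-z)\ge e^{-2z}$,

$$\mathbb E_{2z}g\ge M\,\mathbb E_\nu e^{-2zb}\ge\tfrac23e^{-16s}\ge\beta.\qquad\square$$

**Lemma 7.** *In the setting of Lemma 6, suppose $z\ge\eta$ and $\beta/4\le M\le3/4$. With an accurate oracle, the variable chosen in Step III of Witness lies on the path of $x\sim\nu$ with probability at least $\kappa$.*

*Proof.* We have $\mathrm{Inf}_i(g)=\Pr[g(x)=1,\ g(x^{(i)})=0]$. This event requires that $i$ lie on the path of $x$ and that resampling change $x_i$. Since $\Delta\le20s$,

$$\mathrm{Inf}_i(g)\le M\Pr_\nu[i\text{ is on the path}],\qquad\sum_i\mathrm{Inf}_i(g)\le M\,\mathbb E_\nu[a+zb]\le100sM.\tag{5}$$

The Fourier weight above degree $d=800s$ is thus at most $M/8$. For $\phi=g^{\le d}$, it follows that

$$\mathrm{Cov}(g,\phi)\ge M(1-M)-M/8\ge M/8.$$

Take independent $x,y\sim\mu_z$, and let $i_1,\dots,i_h$ be the variables on the path of $x$. Let $u^t$ agree with $x$ on $i_{t+1},\dots,i_h$ and with $y$ elsewhere. Then $u^0\sim\mu_z$ reaches the same leaf as $x$, and $u^h=y$. Hence

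$$\mathrm{Cov}(g,\phi)=\sum_{t\ge1}\mathbb E\big[g(x)\mathbf 1[h\ge t]\,\big(\phi(u^{t-1})-\phi(u^t)\big)\big].$$

Condition on the first $t-1$ answers along the path. They determine whether $h\ge t$ and, if so, they determine $i_t$. The coordinates already queried have been replaced by independent ones, so $u^{t-1}\sim\mu_z$ conditionally. The point $u^t$ resamples its coordinate $i_t$. The conditional mean square of the increment is therefore $2\,\mathrm{Inf}_{i_t}(\phi)$. Cauchy–Schwarz and Lemma 6 give

$$\frac{M^2}{64}\le\mathbb E_z[gh]\cdot2\,\mathbb E_z[h]\max_i\mathrm{Inf}_i(\phi)\le\frac{1000s^2M}{z^2}\max_i\mathrm{Inf}_i(\phi).$$

So some variable has $\mathrm{Inf}_i(\phi)\ge3\kappa M$.

It remains to control the estimation error. Every literal has mean at most $1-z$, so a conjunction $C$ satisfies

$$\sum_Tz^{|T|}\,|\mathbb E_z\partial_TC|=\prod_{\text{literals}}(\text{mean}+z)\le1.$$

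By (1), $\sum_{|T|\le d}|\hat g(T)|\le Sz^{-d/2}$. Each coefficient is estimated to within $\xi'=2^d\xi$. A discarded coefficient has $|\hat g(T)|\le3\xi'$, and a retained one has $|\hat g(T)|\ge\xi'$. In both cases the error in its square is at most $3\xi'|\hat g(T)|$. By (2), every influence is estimated to within

$$3\xi'Sz^{-d/2}=e^{O(K)-2\Lambda}\le\kappa\beta/4\le\kappa M.$$

The chosen variable therefore has $\mathrm{Inf}_i(g)\ge\mathrm{Inf}_i(\phi)\ge\kappa M$. Now apply (5). $\square$

**Lemma 8.** *Suppose $\Pr_p[f_\rho=c]\ge e^{-\Lambda}$. With an accurate oracle, Witness succeeds with probability at least $(\beta/2)^{j^*+1}=S^{-O(1)}$, and any restriction it returns is a witness for $c$.*

*Proof.* **Steps I and II.** While the current mean $M$ is at least $e^{-\Lambda}$, the oracle error is at most $e^{-\Lambda}M$. Each planting in Step I therefore multiplies $M$ by at least $S^2/2>S$. Initially $M\ge S^{-L^3}$, so the loop ends before its cap, with no qualifying set left.

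At that point some leaf of $g_\sigma$ labeled 1 has $\mu_p$-mass at least $M/S$. If it had $s$ or more ones, planting $s$ of them would give mean at least $Mp^{-s}/S\ge S^3M$, and that set would qualify. So it has fewer than $s$ ones. Its number of zeros satisfies $(1-p)^b\ge e^{-\Lambda}/S$, so $b\le2\Lambda/p$. Planting its ones gives a mean under $\mu_{z_0}$ of at least

$$(1-z_0)^b\ge e^{-4\Lambda z_0/p}\ge e^{-4K/L}\ge e^{-s}.$$

After Step II we thus have $\mathbb E_{z_0}g_\sigma\ge e^{-s}-2\xi\ge\beta$.

**One stage of Step III.** Suppose a stage at bias $z$ starts from a function $g'$ with mean at least $\beta$. Realize its random bits by reading a hidden $y\sim\mu_z$. Let $M_t$ be the conditional probability that $g'(y)=1$ after $t$ reads. This is the mean of the current restricted function.

We bound the failure probability conditionally on $g'(y)=1$. Stopping at the first time that $M_t<\beta/4$ shows that such a time occurs with conditional probability at most $(\beta/4)/\beta=1/4$.

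Call a read *regular* if $M_t\ge\beta/4$ just before it. Since the stage has not yet succeeded, we also have $M_t\le3/4$. By Lemma 7, given the past and $g'(y)=1$, a regular read finds a new variable on the path of $y$ with probability at least $\kappa$. By Lemma 6, that path has conditional expected length at most $100s/\eta$. The conditional expected number of regular reads is therefore at most $100s/(\eta\kappa)\le R/4$. By Markov's inequality, there are $R$ regular reads with conditional probability at most $1/4$.

If neither event occurs, the stage succeeds. Its unconditional success probability is thus at least $\beta/2$.

After a successful stage the mean is at least $2/3$. By Lemma 6, the next stage starts with mean at least $\beta$. The last stage has bias $p$, so its result is a witness. Multiplying over the stages and using $sj^*=O(K)$ completes the proof. $\square$

*Proof of Theorem 2.* **Error with an accurate oracle.** Given the past, the unread coordinates of $x$ are independent with bias $p$. Step I therefore returns a wrong label with probability at most $3e^{-\Lambda}$.

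If Step I does not return, both labels have probability at least $e^{-\Lambda}$. By Lemma 8, the probability that any witness search exhausts its attempts is at most $2Ge^{-2\Lambda}\le e^{-\Lambda}$.

Suppose both witnesses are found. If the path of $x$ in $f_\rho$ avoids their variables, then $f_{\rho\sigma_0}(x)=f_{\rho\sigma_1}(x)$. These functions have means that differ by at least $1/3$. So each completed round reads a new variable on the path of $x$ with conditional probability at least $1/3$.

By Azuma's inequality, the probability of completing $G$ rounds with at most $G/6$ such reads is at most $e^{-G/18}\le e^{-\Lambda}$. Since $G/6\ge2\Lambda/p$, the path is longer than $G/6$ with probability at most $S(1-p)^{2\Lambda/p}\le e^{-\Lambda}$. The total error probability is at most $6e^{-\Lambda}$.

**Implementing the oracle.** Whatever answers the algorithm receives, its caps ensure that each restriction fixes $L^{O(1)}$ variables. We take $N$ to be this bound. There are $S^{O(1)}$ witness attempts and $n^{O(s)}$ oracle calls.

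Fix the index of an attempt. Follow the restriction through the preceding reads of $x$, and then through that attempt. Each read, of $x$ or of a fresh bit, has conditional bias in $[\eta,1/L]$. It contradicts any given literal on that variable with probability at least $\eta$. An affected term of (3) is therefore multiplied, in conditional expectation, by at most

$$(1+\eta^2)(1-\eta^2)\le1.$$

Fixing a variable in any other way multiplies $W$ by at most $1+\eta^2$. Thus $W/(1+\eta^2)^{\#\text{planted}}$ is a nonnegative supermartingale that starts at no more than $S$. By Ville's maximal inequality, it ever exceeds $e^{2\Lambda}/S$ with probability at most $S^2e^{-2\Lambda}$. The same bound holds for the sequence consisting only of the reads of $x$.

In an oracle call, at most $s(\lceil L^3\rceil+1)+d\le KL^4$ variables are planted or temporarily fixed. Together they contribute a factor of at most $(1+\eta^2)^{KL^4}\le S$. A union bound over the attempts shows that, with probability at least $1-e^{-\Lambda}$, every queried restriction has load at most $e^{2\Lambda}$.

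Couple the real run with a run in which every answer of BE-Mean that errs by more than $\xi$ is replaced by the exact value. The second run has an accurate oracle. By Theorem 1, the runs differ with probability at most $e^{-\Lambda}+n^{O(s)}e^{-n}\le2e^{-\Lambda}$. This proves the error bound. The time bound follows from $S^{O((\ln n)^\alpha)}=n^{O(s)}$. $\square$

### A.3 Proof of Theorem 3

**Accuracy of Step I.** Let $|T|\le k_0$, and let $p$ be one of the small biases. Evaluating $\partial_Tf(x)$ takes $2^{|T|}$ values of $f$, at points obtained by overwriting the coordinates in $T$. Each point has a law with density at most $p^{-|T|}$ relative to $\mu_p$. By Theorem 2, some value is wrong with probability at most $10(4L)^{k_0}e^{-\Lambda}$.

Both the true and the computed value of $(\partial_Tf)^r$ have magnitude at most $4^{k_0}$. Since $k_0\ln L=o(\Lambda)$, Hoeffding's inequality shows that the average is within $e^{-\Lambda/3}$ of $\mathbb E_p[(\partial_Tf)^r]$, except with probability $e^{-n}$.

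The derivative of a conjunction is a signed conjunction or zero, and so is the product of two signed conjunctions. Hence the polynomial $z\mapsto\mathbb E_z[(\partial_Tf)^r]$ has modulus at most $S^2$ on $\mathbb D_{1/2}$. By Lemma 5 with $\delta_1=1/(2L)$ and $\delta_2=1/4$, the error at $q$ is at most

$$4S^2e^{-KL/64}+e^{O(KL^2\ln L)}e^{-\Lambda/3}.$$

This is smaller than any fixed power of $1/S$.

**The sieve.** Let $f_m$ be the sum of the indicators of the leaves labeled 1 with depth at most $m$. Under $\mu_q$,

$$\|f-f_m\|_2^2\le S(3/4)^m.$$

The spectrum of $f_m$ lies in the family $\mathcal A_m$ of subsets of the variable sets of those leaves. This family is closed under taking subsets and has at most $S2^m$ members.

Take $m=\lceil50K\rceil$. If $T\notin\mathcal A_m$, then no superset of $T$ is in $\mathcal A_m$, so $w(T)\le S(3/4)^m<S^{-12}/2$. Step II therefore keeps only $S^{O(1)}$ sets.

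Every $T$ with $|T|\le k_0$ and $\hat f(T)^2\ge S^{-12}$ is kept, because all its subsets have $w\ge S^{-12}$. We also have $S(3/4)^{k_0}\le S^{-2}$ and $|\mathcal A_{k_0}|\le S^{10}$. The omitted Fourier weight is thus at most $S^{-2}+S^{10}S^{-12}=2S^{-2}$.

The polynomial of Step III has squared error at most $3S^{-2}$. After thresholding, its classification error is at most $12S^{-2}\le1/S$. There are $nS^{O(1)}$ averages in all, so a union bound gives the stated success probability. The running time is $\mathrm{poly}(n,S)\,e^\Lambda n^{O(s)}=n^{O(s)}$.

**Statistical queries.** Data enter only through $Q=n^{O(s)}$ bounded means, each needed to accuracy $\tau=n^{-O(s)}$. Request each with tolerance $\tau/(100Q)$ and add independent uniform noise on $[-\tau/2,\tau/2]$. The transcript is within total variation distance $1/100$ of the transcript with exact answers plus this noise. The analysis above applies to the latter. $\square$

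### A.4 Proof of Theorem 4

**A small extractor.** Build a tree that reads $D$ bits in order. We maintain that the live nodes at each depth have pairwise distinct numbers of ones. Among their children, each number of ones then occurs at most twice. Whenever it occurs twice, turn those two children into leaves labeled $+1$ and $-1$. The other children stay live. At depth $D$, label the remaining live nodes $0$, meaning failure.

There are at most $j+1$ live nodes at depth $j$, so the tree has at most $1+D(D+1)/2\le D^2$ leaves. Paired leaves have equal probability under every $\mu_p$. Hence, for every permitted bias, the output $X$ satisfies

$$\Pr[X=1]=\Pr[X=-1],\qquad\Pr[X=0]\le\delta:=(D+1)e^{-(\ln n)^4}.$$

Split the variables into $n'=\lfloor n/D\rfloor$ blocks, with outputs $X_1,\dots,X_{n'}$ and any leftover variables ignored. Use labels in $\{\pm1\}$. For a $k$-junta $\varphi$, let $f_\varphi=\varphi(X_1,\dots,X_{n'})$, with failures read as $+1$. Evaluating the $k$ relevant blocks in turn gives a tree with at most $D^{2k}\le S$ leaves.

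**Part (a).** If $\tau<2k\delta$, the claim is immediate because $k\le(\ln n)^2$. Assume otherwise.

For $|T|=k$, let $f_T$ be the target obtained from the parity on $T$, and put $\chi_T=\prod_{i\in T}X_i$. Under every permitted $\mu_p$, the functions $\chi_T$ are orthogonal, have norm at most 1, and satisfy $\mathbb E_p|f_T-\chi_T|\le k\delta$.

Fix the learner's coins. Write a query as $\psi(x,y)=\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$, and answer it by $\mathbb E_p\psi_0$. This answer is valid for $f_T$ unless $|\mathbb E_p\psi_1\chi_T|>\tau/2$. By Bessel's inequality, that holds for at most $4/\tau^2$ sets $T$.

If the final hypothesis has error at most $1/4$ on $f_T$, its correlation with $\chi_T$ is at least $1/4$. This holds for at most 16 sets. Averaging over the coins gives

$$\frac{4Q}{\tau^2}+16\ge\frac23\binom{n'}k\ge\frac23n^{k/2},$$

which proves (a).

**Part (b).** Take a uniform example $(y,\varphi(y))$ with $y\in\{\pm1\}^{n'}$ and a requested bias $p$. Sample block $i$ from $\mu_p$ conditioned on $X_i=y_i$, sample the leftover variables from $\mu_p$, and keep the label. Rejection sampling takes $O(1)$ expected trials per block.

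The result is an example of $f_\varphi$ under $\mu_p$, conditioned on no block failing. Over at most $t$ examples, the simulation has total variation error at most $tn'\delta=o(1)$. To predict on $y$, sample an input in the same way at bias $q$ and apply the learned hypothesis. The error increases by at most $n'\delta=o(1)$.

Finally, every $f_\varphi$ is a DNF formula with at most $S$ terms, one for each positive leaf. Both parts therefore apply to DNF learners. $\square$
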